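\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}

\title{Extinction of trust on lattices under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the evolutionary trust game, each player is an investor, a trustworthy trustee, or an untrustworthy trustee. Simulations have found that networks can keep investors alive, whereas pair approximation predicts their extinction. We study the stochastic process itself on the nearest-neighbor lattice $\Z^d$, $d\ge2$, for both the two-player and the $N$-player game, under pairwise comparison, birth-death, imitation, and death-birth updating. The selection strength is fixed below a threshold that does not depend on the initial state. We obtain two main results for translation-invariant initial distributions. First, the expected total time that an edge joins an investor to an untrustworthy trustee is finite. Second, if untrustworthy trustees are present at all, the frequency of investors tends to zero. For the $N$-player game on $\Z^2$, the second result excludes at most one value of the trustworthy multiplier for each rule. On all sufficiently large tori, the fixation probability of untrustworthy trustees is at least a fixed multiple of their initial frequency. The main obstacle is a line of neutral equilibria, along which approximation errors can accumulate forever. We overcome it with a Lyapunov functional whose errors are charged only to encounters between investors and untrustworthy trustees.
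\end{abstract}

\section{Introduction}

In the trust game, one player hands money to another, the money grows on the way, and the receiver is free to keep it~\cite{berg}. Abbass et al.~\cite{abbass} turned this experiment into an $N$-player evolutionary game with three strategies: investor, trustworthy trustee, and untrustworthy trustee. In a well-mixed population, they found that any positive share of untrustworthy trustees eliminates the investors.

Since spatial structure can rescue cooperation, it is natural to ask whether it can rescue trust. Simulations of the networked $N$-player game suggest that it can, with a strong dependence on the updating rule~\cite{chica18,chica19}. Variants in which each player holds both roles~\cite{kumar,lim}, or in which the roles are fixed~\cite{interrole}, have given mixed answers. Wang~\cite{wang} examined the three-strategy system analytically. He replaced the $N$-player game by a two-player one and applied the replicator equation on graphs~\cite{on}. Under four updating rules, the equilibrium of investors and trustworthy trustees is a saddle, and the population ends on a line of equilibria without investors. Pair approximation has since been extended to multiplayer games~\cite{wps}.

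Such equations do not determine the fate of the stochastic process. Without investors, the two kinds of trustee are selectively neutral. Random drift then keeps producing regions rich in trustworthy trustees, in which investors can grow again. No restoring force acts along the line of equilibria, so a small effect omitted from the approximation could decide the long-run outcome.

The same feature obstructs the rigorous theory. Cox, Durrett and Perkins~\cite{cdp} derived reaction--diffusion limits for perturbations of the voter model on $\Z^d$, $d\ge3$. Durrett~\cite{durrett} applied them to games, and Cox and Durrett~\cite{cd} treated tori. The results for infinite time in~\cite{cdp,durrett} use block constructions, which need a property of the limit equation that survives repeated small errors. For three strategies, Durrett proved coexistence in many cases. He listed extinction as an open problem and suggested convex Lyapunov functions as a starting point. The trust game has the further difficulty that its limiting state is not isolated.

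In this work, we prove that investors die out on lattices at every sufficiently small, fixed selection strength, under the conditions of Theorem~\ref{thm:ext}. The proof covers the original $N$-player game as well as the two-player game. It uses the branching duality of~\cite{dn,cdp}, but measures all errors relative to the amount of contact between investors and untrustworthy trustees. We then construct a functional that increases in proportion to this same contact. Errors and gains vanish together, so the estimate holds for all time.

\section{Model}

\subsection{Trust game}

Players occupy the sites of $\Lambda$, which is either $\Z^d$ or the torus $(\Z/L\Z)^d$, with $d\ge2$. Each has $k=2d$ neighbors. A configuration $\xi$ assigns to each site one of the strategies $I$ (investor), $T$ (trustworthy trustee), and $U$ (untrustworthy trustee). We write $\one_j(z)$ for the indicator of $\xi(z)=j$.

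Let $n_z$ be the number of investors adjacent to $z$. Let $\vartheta_z$ be the fraction of trustworthy players among the trustees adjacent to $z$, with $\vartheta_z=0$ if there are none. The payoff at $z$ is
\begin{equation}\label{eq:payoff}
\pi_z=\begin{cases}
\alpha(n_z)(R_T\vartheta_z-1),&\xi(z)=I,\\
R_T\,\beta(n_z),&\xi(z)=T,\\
R_U\,\beta(n_z),&\xi(z)=U,
\end{cases}
\end{equation}
where $1<R_T<R_U$. The customary bound $R_U<2R_T$ is not needed. We consider two games.

1. In the \emph{two-player game}~\cite{wang}, a player plays separately with each neighbor. Here $\alpha(n)=k-n$ and $\beta(n)=n$.

2. In the \emph{$N$-player game}~\cite{abbass,chica18}, a player's payoff comes from the group formed by itself and its neighbors, so $N=k+1$. Each investor stakes one unit, and the trustees of the group divide the stakes equally. Here $\alpha(n)=\one\{n<k\}$ and $\beta(n)=n/(k+1-n)$.

In both games, $\alpha$ is nonincreasing with $\alpha(k)=0<\alpha(k-1)$, and $\beta$ is strictly increasing with $\beta(0)=0$.

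\subsection{Evolutionary dynamics}

The fitness at $z$ is $\omega_z=e^{\delta\pi_z}$, where $\delta>0$ is the selection strength. The player at $z$ adopts the strategy of a neighbor $y$ at rate $r(z,y)/\delta$. Under pairwise comparison (PC), birth-death (BD), imitation (IM), and death-birth (DB) updating, respectively,
\begin{equation}
r(z,y)=\frac2k\,\frac{\omega_y}{\omega_z+\omega_y},\qquad
\frac{\omega_y}{k},\qquad
\frac{k+1}{k}\,\frac{\omega_y}{\omega_z+\Omega_z},\qquad
\frac{\omega_y}{\Omega_z},
\end{equation}
where $\Omega_z$ is the total fitness of the neighbors of $z$. The prefactors only fix the unit of time, which is about $1/\delta$ updates per player. There is no mutation.

Let $\D$ be the set of sites within graph distance two of the origin, and write $k\,r(z,y)=1+\delta h^\delta(z,y)$. The function $h^\delta(z,y)$ depends only on the strategies in $z+\D$, and it vanishes if that set contains no investor. Also, $h^\delta=h+O(\delta)$, and $|h^\delta|\le M$ for a constant $M$ and all $\delta\le1$.

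For a translation-invariant initial distribution, put $x_j(t)=\PP(\xi_t(0)=j)$. Neutral copying does not change these frequencies, so
\begin{equation}\label{eq:drift}
\dot x_j=\E f^\delta_j(\xi_t),\qquad
f^\delta_j=\frac1k\sum_{|y|=1}h^\delta(0,y)\,[\one_j(y)-\one_j(0)].
\end{equation}
In particular, $|\dot x_j|\le2Mx_j$. The function $f_U^\delta$ vanishes unless $\D$ contains both $I$ and $U$. We write $f_j$ for the same expression with $h$ in place of $h^\delta$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the game, $R_T$, $R_U$, the rule and $d$, but not on $\delta$, $L$ or the initial distribution.

\section{The well-mixed population}\label{sec:wm}

Write $i=x_I$ and $u=x_U$, and let $v=u/(1-i)$ be the untrustworthy share of the trustees. The replicator equation of the well-mixed two-player game is $\dot{\mathbf x}=F(\mathbf x)$, where
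\begin{equation}\label{eq:normal}
F_I=i(1-i)\,W(i)\,[v_0(i)-v],\qquad
F_U+vF_I=i(1-i)\,S(i)\,v(1-v).
\end{equation}
Here $W=R_T(1-i)+(R_U-R_T)i$, $Wv_0=R_T-1-(2R_T-1)i$, and $S=R_U-R_T$. We need only the following properties:
\begin{equation}\label{eq:hyp}
\begin{gathered}
W,\ Wv_0,\ S\text{ are polynomials},\qquad W>0\text{ and }S>0\text{ on }[0,1],\\
v_0\text{ is strictly decreasing},\qquad v_0(0)<1,\qquad v_0(1)<0.
\end{gathered}
\end{equation}
If $v_0(0)>0$, let $i_\star\in(0,1)$ be the zero of $v_0$, which marks the saddle on the $IT$-edge. Otherwise put $i_\star=0$. Define the concave function
\begin{equation}
g(i)=\int_0^i\max\{v_0(s),0\}\,ds.
\end{equation}
The next lemma shows that $u+g(i)$ never decreases. This Lyapunov function is linear along the neutral $TU$-edge, so neutral drift there does not change its mean.

\begin{lemma}\label{lem:lyap}
Under \eqref{eq:normal} and \eqref{eq:hyp}, there are $c_0,C_0>0$ such that
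\begin{align}
F_U&\ge iu\,(c_0-C_0g'),\label{eq:F1}\\
F_I&\ge i\,(c_0g'-C_0u)\quad\text{if }i<i_\star,\label{eq:F2}\\
F_U+g'F_I&\ge c_0\,i\,(u+g'^2).\label{eq:F3}
\end{align}
\end{lemma}

\begin{proof}
The first two bounds follow from $F_U=iu[S(1-v)+Wv-Wv_0]$ and $F_I=iW[(1-i)v_0-u]$. For the third,
\[
F_U+g'F_I=i(1-i)\big[Sv(1-v)+W(v-g')(v-v_0)\big],
\]
and $(v-g')(v-v_0)\ge(v-g')^2$. Since $g'\le g'(0)<1$,
\[
v(1-v)+(v-g')^2=v(1-g')^2+(1-v)g'^2\ge c\,(v+g'^2).
\]
Finally, $(1-i)v=u$, and $1-i\ge1-i_\star$ wherever $g'>0$.
\end{proof}

\section{The structured population}

For each rule there is a finite measure $\mu$ on $\D$ such that, under every translation-invariant distribution,
\begin{equation}\label{eq:mu}
\E f_j=\sum_y\mu(y)\,\E\big[\pi_0\,(\one_j(0)-\one_j(y))\big].
\end{equation}
We may regard $y$ as a competitor of the player at the origin. Let $\mu_1$ and $\mu_2$ be the distributions of one and two steps of simple random walk.

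\subsection{Pairwise comparison (PC) and birth-death (BD)}

We have $h(0,y)=(\pi_y-\pi_0)/2$ for PC and $h(0,y)=\pi_y$ for BD. Translating $y$ to the origin in the terms that contain $\pi_y$ gives \eqref{eq:mu} with $\mu=\mu_1$ for both rules.

\subsection{Imitation (IM) and death-birth (DB)}

Here $h(0,y)=\pi_y-\overline\pi$. The bar denotes the average over the neighbors of $0$ for DB, and over $0$ and its neighbors for IM. Thus $f_j=\overline{\pi\one_j}-\overline\pi\,\overline{\one_j}$ for DB, and $f_j$ is $(k+1)/k$ times this expression for IM. Translation gives $\mu=\mu_2$ for DB and $\mu=(2\mu_1+k\mu_2)/(k+1)$ for IM.

\subsection{Local equilibrium}

Let $d\ge3$, and start coalescing random walks from all sites of $\Z^d$. Write $y\sim z$ if the walks from $y$ and $z$ eventually merge. This defines a random partition $\Pi$ into blocks. Giving each block an independent strategy with distribution $\mathbf x$ produces the voter equilibrium $\nu_{\mathbf x}$. Following~\cite{cdp,durrett}, we define the lattice reaction term $F_j(\mathbf x)$ as the mean of $f_j$ under $\nu_{\mathbf x}$. From now on, $F$ has this meaning.

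\begin{lemma}\label{lem:local}
For $d\ge3$, both games and all four rules, $F$ satisfies \eqref{eq:normal} and \eqref{eq:hyp}.
\end{lemma}

The proof is in Appendix~\ref{app:local}.

\subsection{Results}

Fix one of the two games, one of the four rules, $d\ge2$, and $1<R_T<R_U$. Let $q(t)$ be the probability that, at time $t$, the origin is an investor and a uniformly chosen neighbor is untrustworthy.

\begin{theorem}\label{thm:contact}
There are $\delta_0,c>0$ with the following property. Let $0<\delta<\delta_0$, and let $\Lambda$ be $\Z^d$ or a torus with $L\ge\delta^{-1/2}$. For every translation-invariant initial distribution, the limit $x_U(\infty)$ exists, and
\begin{equation}\label{eq:main}
x_U(\infty)\ \ge\ c\left(x_U(0)+\int_0^\infty q(t)\,dt\right).
\end{equation}
In particular, $\int_0^\infty q(t)\,dt\le1/c$.
\end{theorem}

\begin{theorem}\label{thm:ext}
Let $\Lambda=\Z^d$. For the $N$-player game with $d=2$, exclude at most one value of $R_T$, which depends only on the rule. There is $\delta_0>0$ such that the following holds for $0<\delta<\delta_0$ and every translation-invariant initial distribution.
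\begin{enumerate}
\item[(a)] If untrustworthy trustees are present almost surely, then $x_I(t)\to0$.
\item[(b)] If, in addition, $d\ge3$ and the initial distribution is ergodic, then $\xi_t$ converges in distribution to $\nu_{\mathbf x}$ with $\mathbf x=(0,\,1-x_U(\infty),\,x_U(\infty))$.
\item[(c)] For the two-player game with $d=2$, we have $x_I(t)\to0$ whenever trustees of either kind are present almost surely.
\end{enumerate}
\end{theorem}

The threshold $\delta_0$ does not depend on the initial distribution. The untrustworthy trustees may therefore be arbitrarily rare and arbitrarily clustered. Theorem~\ref{thm:contact} is proved in Appendices~\ref{app:pde} and~\ref{app:transfer} for $d\ge3$ and in Appendix~\ref{app:plane} for $d=2$. Theorem~\ref{thm:ext} is proved in Appendix~\ref{app:ext}. In finite populations, no symmetry of the initial state is needed.

\begin{corollary}\label{cor:torus}
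Let $\delta$ and the torus $\Lambda$ be as in Theorem~\ref{thm:contact}. From any configuration with $n$ untrustworthy trustees, strategy $U$ fixes with probability at least $cn/|\Lambda|$. The expected time until $U$ either fixes or disappears is at most $C\delta|\Lambda|^2$.
\end{corollary}

\begin{proof}
Translate the configuration uniformly at random. Then $x_U(\infty)$ is the fixation probability, and \eqref{eq:main} gives the first claim.

Let $Y$ be the number of $U$-players. It jumps by $\pm1$, at a total rate of at least $c/\delta$ while $0<Y<|\Lambda|$. Its drift is the sum of the translates of $f_U^\delta$. By \eqref{eq:main} and the bound \eqref{eq:crude} below, the expected time integral of the absolute drift is at most $C|\Lambda|$. Dynkin's formula for $Y(|\Lambda|-Y)$ now bounds $c/\delta$ times the expected absorption time by $C|\Lambda|^2$.
\end{proof}

\section{Discussion}

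We compare these results with the two conclusions of~\cite{wang}, which concern two edges of the simplex.

\subsection{The $IT$-edge}

For the two-player game with $d\ge3$, let $z$ be a uniform neighbor of the origin, and put
\[
\Delta=\frac{\sum_y\mu(y)\,\PP(y\sim z,\ y\not\sim0)}{\sum_y\mu(y)\,\PP(0,y,z\text{ lie in three different blocks})}.
\]
The polynomials $a$ and $b$ of Appendix~\ref{app:local} are then a common multiple of $1-i+\Delta$ and $i+\Delta$. If $R_T>1+\Delta$, the saddle lies at $i_\star=(R_T-1-\Delta)/(2R_T-1)$. This is the formula of~\cite{wang}, with $\Delta$ given by coalescence probabilities as in~\cite{durrett}. Theorem~\ref{thm:ext} shows that its instability is global: any positive density of untrustworthy trustees ends the collaboration everywhere.

The square lattice behaves differently. Pair approximation with $k=4$ predicts that $I$ and $T$ coexist in the absence of $U$ when $R_T$ is large. Theorem~\ref{thm:ext}(c) shows that this fails for sufficiently weak selection. The reason is a known feature of planar voter models~\cite{cmp}: three lineages stay distinct much less often than two. Selection therefore acts through contests between two families, and the trustee earns more in each such contest.

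\subsection{The $TU$-edge}

Rare investors decline when $x_T<x_{T,\star}:=1-v_0(0)$. For the two-player game,
\[
x_{T,\star}=\frac{1+(R_U+1)\Delta}{R_T+R_U\Delta},
\]
again of the form found in~\cite{wang}. The lattice process respects this bound when time tends to infinity before $\delta$ tends to zero.

\begin{corollary}
On $\Z^d$ with $d\ge3$, let the initial strategies be independent, with fixed positive frequencies. For both games and all four rules, $\limsup_{\delta\to0}x_T(\infty)\le x_{T,\star}$.
\end{corollary}

\begin{proof}
Consider the solution of $\dot{\mathbf x}=F(\mathbf x)$ with these initial frequencies. By \eqref{eq:normal}, $v$ increases and $i\le\max\{i(0),i_\star\}<1$. Hence $u$ is bounded away from zero, and \eqref{eq:F3} forces $i\to0$. Moreover, $v(\infty)\ge v_0(0)$, since otherwise a small $i$ would grow.

At each fixed time, $x_U(t)\to u(t)$ as $\delta\to0$, by the coupling in Appendix~\ref{app:transfer}. Applying \eqref{eq:ratchet} from time $t$ gives $\liminf_{\delta\to0}x_U(\infty)\ge\int_{t+1}^{t+2}u(s)\,ds$. Now let $t\to\infty$.
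\end{proof}

\section{Conclusion}

Under the conditions of Theorem~\ref{thm:ext}, lattice structure does not save trust from untrustworthy trustees. This holds for the two-player and $N$-player games, for all four updating rules, and however small the temptation $R_U-R_T$ is. Inequality~\eqref{eq:main} gives the reason. Exploiting investors raises the final frequency of untrustworthy trustees in proportion to the amount of exploitation, and that frequency cannot exceed one.

Our threshold $\delta_0$ depends on the payoffs and is not explicit. The results do not address strong selection or heterogeneous networks, so they do not contradict the simulations in~\cite{chica18,chica19}. It remains open to prove that trust survives on a lattice under strong selection, and to remove the possible exceptional value of $R_T$ on $\Z^2$.

\appendix
\numberwithin{equation}{section}

\section{The reaction term}\label{app:local}

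We prove Lemma~\ref{lem:local}. Given $\Pi$ with $0\not\sim y$, let each block other than those of $0$ and $y$ consist of investors independently with probability $i$. Let $n'$ be the resulting value of $n_0$ when the block of $0$ consists of investors and that of $y$ of trustees. Let $n''$ be its value when these two roles are exchanged. Define the polynomials
\[
a(i)=\sum_y\mu(y)\,\E[\alpha(n');\,0\not\sim y],\qquad
b(i)=\sum_y\mu(y)\,\E[\beta(n'');\,0\not\sim y].
\]
By transience, with positive probability the block of $y$ contains a neighbor of $0$ but not $0$ itself. Hence $a,b>0$ on $[0,1]$. Likewise, with positive probability $0\not\sim y$ and a third block contains a neighbor of $0$. The monotonicity of $\alpha$ and $\beta$ then gives $a'\le0<b'$.

Given $\Pi$ and the set of investors, the trustee blocks are untrustworthy independently with probability $v$. The payoffs \eqref{eq:payoff} are affine in these labels. Therefore \eqref{eq:mu} gives
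\[
F_I=i(1-i)\big\{a\,[R_T(1-v)-1]-b\,[R_T+(R_U-R_T)v]\big\}.
\]
This is the first equation of \eqref{eq:normal}, with
\[
W=R_Ta+(R_U-R_T)b,\qquad Wv_0=(R_T-1)a-R_Tb.
\]
Clearly $v_0<1$, and $W^2v_0'=[(R_T-1)(R_U-R_T)+R_T^2](a'b-ab')<0$.

Next, put $\zeta=\one_U-v(\one_T+\one_U)$. Then
\[
F_U+vF_I=\sum_y\mu(y)\,\E[\pi_0(\zeta(0)-\zeta(y))].
\]
Under the same conditioning, $\zeta$ is centered and independent across trustee blocks, with variance $v(1-v)$. If $0$ is a trustee, the conditional mean of the summand is
\[
v(1-v)(R_U-R_T)\beta(n_0)\one\{0\not\sim y\}.
\]
If $0$ is an investor, it is $v(1-v)R_T\alpha(n_0)$ times the fraction of the adjacent trustees that belong to the block of $y$. Thus $F_U+vF_I$ equals $v(1-v)$ times a polynomial in $i$ that vanishes at $0$ and $1$. Keeping only the case in which $0$ is a trustee and $y$ an investor gives $S\ge(R_U-R_T)b>0$.

It remains to show that $v_0(1)<0$, for which $b(1)\ge a(1)$ suffices. At $i=1$, the number $n''$ counts the neighbors outside the block of $0$, and $k-n'$ counts those in the block of $y$. Hence $n''\ge k-n'$, which settles the two-player game.

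For the $N$-player game, $\alpha\le1$, and convexity gives $\beta(n)\ge4n/(k+1)-1$. By linearity we may take $y$ random with distribution $\mu_1$ or $\mu_2$. Let $z$ be an independent uniform neighbor of $0$, and let $\rho$ be the return probability of simple random walk. Then $\PP(0\sim y)=\PP(0\sim z)=\rho$. It suffices to prove
\begin{equation}\label{eq:three}
\PP(0\not\sim y,\ 0\not\sim z)=1-2\rho+\PP(0\sim y\sim z)\ \ge\ \frac{k+1}{2k}(1-\rho).
\end{equation}
The probability $\rho$ decreases with $d$. It equals $0.3405\ldots$ for $d=3$ and is below $0.21$ for $d=4$~\cite{montroll}.

The event $y=z$ for $\mu_1$, or $y=0$ for $\mu_2$, shows that $\PP(0\sim y\sim z)\ge\rho/k$. This gives \eqref{eq:three} when $\rho\le1/3$, and so for $d\ge4$.

Now let $d=3$. For $\mu_1$, Jensen's inequality gives $\PP(0\sim y\sim z)\ge\rho^2$, which suffices because $1-\rho\ge7/12$. For $\mu_2$ and $y\ne0$, the three sites are distinct. With probability $1/18$, the first jump among their walks takes $z$ to $0$. Hence
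\[
\PP(0\sim y\sim z)\ge\frac\rho6+\frac1{18}\Big(\rho-\frac16\Big).
\]
This gives \eqref{eq:three} when $\rho\le44/129=0.3410\ldots$, as required. \qed

\section{Stability analysis with diffusion}\label{app:pde}

Let $F$ satisfy \eqref{eq:normal} and \eqref{eq:hyp}. Consider solutions $w(s,y)$ of
\begin{equation}\label{eq:pde}
\partial_sw=\nabla^2w+F(w),\qquad s>0,\quad y\in\mathbb R^d,
\end{equation}
with values in the simplex and measurable initial data. We write $i=w_I$ and $u=w_U$. A \emph{contact function} is a function on the simplex equal to $iu$ times a continuous function.

The function $u+g(i)$ cannot be transferred directly to the lattice. Its nonlinear part produces errors wherever investors live, even far from any untrustworthy trustee. The following proposition replaces that part by contact functions.

\begin{proposition}\label{prop:pde}
There are $c_1>0$, $\tau\ge1$ and nonnegative contact functions $\Gamma_0,\Gamma_1,\Gamma_2$ with the following property. Put
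\[
\Phi(s)=\Gamma_0(w(s,0))+\int_s^{s+1}\Gamma_1(w(r,0))\,dr+\int_{s+1}^{s+1+\tau}\Gamma_2(w(r,0))\,dr.
\]
Every random solution of \eqref{eq:pde} whose distribution is invariant under spatial translations satisfies
\begin{equation}\label{eq:prop}
\E[\Phi(2)-\Phi(1)]+\int_1^2\E F_U(w(s,0))\,ds\ \ge\ c_1\int_1^2\E[(iu)(s,0)]\,ds.
\end{equation}
\end{proposition}

If $v_0(0)\le0$, this follows from \eqref{eq:F1} with $\Phi=0$. For the rest of this appendix assume $v_0(0)>0$, so that $ci\le g(i)\le i$.

\subsection{Parabolic estimates}

Each $p\in\{i,u\}$ solves $\partial_sp=\nabla^2p+V_p\,p$. The coefficients $V_i=F_I/i$ and $V_u=F_U/u$ are polynomials in $w$, and $|V_u|\le Ci$. For $s\ge1$, let $\hat p(s,y)$ be the supremum of $p$ on $[s-\frac12,s]\times B(y,2)$. A superscript $+$ denotes evaluation at $(s+1,y)$. The following estimates hold uniformly over solutions and over $s\ge1$.

\begin{itemize}
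\item[(P1)] $\hat p\le Cp^+$, and $p(s+1,y')\ge c_R\,p(s,y)$ when $|y'-y|\le R$.
\item[(P2)] $\hat p\le C_\kappa\,p^{1-\kappa}$ for each $\kappa\in(0,1)$.
\item[(P3)] Given $R,\tau,\theta>0$, there is $\eta>0$ such that $p(s,y)\le\eta$ implies $p\le\theta$ on $[s,s+\tau]\times B(y,R)$.
\item[(P4)] $|\nabla p|\le C\hat p$ and $|\nabla p|^2\le Cp\hat p$.
\end{itemize}

Indeed, let $G_r$ be the heat kernel. Then $p(s-1+r,\cdot)$ lies within a factor $e^{Cr}$ of $G_r*p(s-1,\cdot)$. Estimate (P1) follows from $G_2(y'-\cdot)\ge c_RG_r(y-\cdot)$ for $\frac12\le r\le1$. Estimate (P2) follows from H\"older's inequality, since $G_r\le CG_1$ for these $r$ and the ratio of two shifted copies of $G_1$ has all moments. For (P3), a small value of $p(s,y)$ forces $p(s-1,\cdot)$ to have small mass in a large ball, while the outside of the ball contributes little because $p\le1$.

Finally, $V_p$ has uniformly bounded derivatives for $s\ge\frac12$. Interior Schauder estimates therefore bound the first two spatial derivatives of $p$ on $B(y,1)$ by $C\hat p$. Taylor's formula and $p\ge0$ give $\ell|\nabla p|\le p+C\ell^2\hat p$ for $\ell\le1$. Taking $\ell=(p/\hat p)^{1/2}$ completes (P4).

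\subsection{Rare untrustworthy trustees}

For $0<\sigma\le\frac12$ and $0<\varepsilon<1$, define
\[
\chi(u)=\min\{\varepsilon^{\sigma/2-1}u,\ u^{\sigma/2}\},\qquad Z=i\,\chi(u).
\]

\begin{lemma}\label{lem:growth}
For each $\sigma$ there are $\tau\ge1$ and $\eta>0$, independent of $\varepsilon$, such that $s\ge1$ and $u(s,y)\le\eta$ imply $Z(s+\tau,y)\ge2Z(s,y)$.
\end{lemma}

The idea is that investors grow until they are common, after which untrustworthy trustees grow. We use the classical eigenfunction subsolutions for invading populations~\cite{aw}.

\begin{proof}
Shift $(s,y)$ to $(0,0)$, and let $i_0,u_0$ be the values there. By \eqref{eq:F1} and \eqref{eq:F2}, we can fix $0<i_1<i_2<i_\star$ and small $\theta_1,r>0$ such that
\[
V_u\ge2r\ \text{ if }i\ge i_1,\qquad V_i\ge2r\ \text{ if }i\le i_2\text{ and }u\le\theta_1.
\]
Put $\kappa=\sigma r/4$, and fix $\theta_2\in(0,i_2)$ such that $V_u\ge-\kappa$ if $i\le\theta_2$.

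Choose balls $B_1\subset B_2$ centered at $0$, with principal Dirichlet eigenvalues at most $\kappa$. Let $e_1,e_2$ be their eigenfunctions, normalized to have maximum $1$ at the origin. Take $B_2$ so large that $e_2\ge i_1/i_2$ on $B_1$. The constants below may depend on $\sigma$, but not on $\tau$ or $\varepsilon$. Once $\tau$ is chosen, (P3) provides $\eta$ such that $u\le\theta_1$ on $[0,\tau]\times B_2$.

If $i\ge m$ on $B_2$ at a time $t_0\in[0,\tau]$, then
\begin{equation}\label{eq:sub}
i(t,\cdot)\ge\min\{me^{r(t-t_0)},i_2\}\,e_2\quad\text{on }B_2,\qquad t_0\le t\le\tau.
\end{equation}
This holds because $r+\kappa\le2r$ makes the right side a subsolution of the scalar equation for $i$, with $u$ regarded as given. By (P1), we may use \eqref{eq:sub} with $t_0=1$ and $m=ci_0\le i_2$.

Let $t_1$ be the first time in $[1,\tau]$ at which $\sup_{B_1}i\ge\theta_2$, or $t_1=\tau$ if there is none. Either $t_1=1$ or $i(t_1,0)\le\theta_2<i_2$. In both cases the minimum in \eqref{eq:sub} at time $t_1$ equals its first entry. Since that minimum increases with time,
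\[
i(\tau,0)\ge c\,i_0\,e^{rt_1}.
\]

If $t_1<\tau$, then (P1) gives $i\ge c\theta_2$ on $B_2$ at time $t_1+1$. By \eqref{eq:sub}, there is a constant $t_2$ such that $i\ge i_1$ on $B_1$ during $[t_1+t_2,\tau]$. Thus, on $B_1$, the coefficient $V_u$ is at least $-\kappa$ during $[1,t_1)$, at least $-C$ for the next $t_2$ units of time, and at least $2r$ afterwards. Comparison with a multiple of $e_1$, starting from (P1) at time $1$, gives
\[
u(\tau,0)\ge c\,u_0\,e^{-2\kappa\tau}e^{2r(\tau-t_1)}.
\]

The function $\chi$ is increasing. It satisfies $\chi(\lambda u)\ge\lambda\chi(u)$ for $\lambda\le1$ and $\chi(\lambda u)\ge\lambda^{\sigma/2}\chi(u)$ for $\lambda\ge1$. Therefore
\[
Z(\tau,0)\ge c\,e^{rt_1+\sigma r(\tau-t_1)-2\kappa\tau}Z(0,0)\ge c\,e^{\sigma r\tau/2}Z(0,0).
\]
Choose $\tau$ so that the last factor is at least $2$.
\end{proof}

When $u>\eta$ we have $Z\le iu/\eta$. Hence, at every point with $s\ge1$,
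\begin{equation}\label{eq:Z}
Z(s)\le Z(s+\tau)-Z(s)+\frac2\eta\,(iu)(s).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:pde}}

Define
\[
\varphi(u)=u(u+\varepsilon)^{\sigma-1},\qquad\psi=u+\varphi(u)g(i),\qquad J=\varphi(u)\,i\,g'(i)^2.
\]
The function $\varphi$ is increasing and concave, and $\varphi\le1$ on $[0,1]$. Differentiation gives
\begin{equation}\label{eq:phi}
\frac{u\varphi'}{\varphi}\le\min\Big\{1,\ \sigma+\frac\varepsilon u\Big\},\qquad
\frac{\varphi'^2}{|\varphi''|}\le2\Big(\sigma+\frac\varepsilon u\Big)\varphi,\qquad
\varphi'\le\varepsilon^{\sigma-1}.
\end{equation}
Since $g'$ is Lipschitz and $g''\le0$, almost everywhere
\begin{equation}\label{eq:psi}
(\partial_s-\nabla^2)\psi\ge\mathcal R+|\varphi''|g|\nabla u|^2-2\varphi'g'\,\nabla u\cdot\nabla i,
\end{equation}
where $\mathcal R=(1+\varphi'g)F_U+\varphi g'F_I$. We choose a small $\theta$, then $\sigma$, and finally $\varepsilon\le\sigma\theta$.

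\emph{The reaction term.} Suppose $u\le\theta\le\frac12$, so that $u\le\sqrt{2\theta}\,\varphi$. Put $C_1=C_0^2/(2c_0)$. Young's inequality, \eqref{eq:F1} and \eqref{eq:F2} give
\[
F_U\ge\frac{c_0}2iu-C_1\sqrt{2\theta}\,J,\qquad
\varphi'gF_U\ge-C_1\frac{u\varphi'}\varphi J,\qquad
\varphi g'F_I\ge\frac{c_0}2J-C_1\theta\,iu.
\]
Fix $\theta$ with $C_1\sqrt{2\theta}\le c_1:=c_0/8$.

For $u\ge\theta$, we have $\varphi\to1$ and $\varphi'\to0$ uniformly as $\sigma\to0$, and $|F_I|+|F_U|\le Ciu/\theta$. There we use \eqref{eq:F3}. Combining the two cases, for small $\sigma$,
\begin{equation}\label{eq:R}
\mathcal R\ge2c_1(iu+J)-C_1J\,\one\{u<\varepsilon/\sigma\}.
\end{equation}

\emph{The region $u\ge\varepsilon/\sigma$.} Complete the square in $\nabla u$ and use \eqref{eq:phi} and (P4). The gradient terms in \eqref{eq:psi} are at least
\[
-4\sigma\varphi\,g'^2\,\frac{|\nabla i|^2}{g}\ge-C\sigma\varphi\,g'^2\,\hat\imath.
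\]
By (P3), there is $\theta'>0$ such that $i\le\theta'$ implies $i^+\le i_\star/2$. In that case (P1) gives $\hat\imath\le Ci^+\le C(ig'^2)^+$. Otherwise $\hat\imath\le i/\theta'$. Also, $\varphi(u)\le C\varphi(u^+)$ by (P1) and concavity. The gradient terms are therefore at least $-C\sigma(J+J^+)$, with $C$ independent of $\sigma$ and $\varepsilon$. Fix $\sigma$ so that $C\sigma\le c_1$, and take $\tau,\eta$ from Lemma~\ref{lem:growth}.

\emph{The region $u<\varepsilon/\sigma$.} By (P4), the cross term in \eqref{eq:psi} and the last term in \eqref{eq:R} have total size at most $C\varepsilon^{\sigma-1}\hat u\,\hat\imath$. By (P1), and (P2) with $\kappa=\sigma/4$, this is at most
\[
C_\sigma\,\varepsilon^{\sigma-1}\min\{u^+,\varepsilon^{1-\sigma/4}\}\,i^+\le c_2Z^+,\qquad c_2:=C_\sigma\varepsilon^{\sigma/4}.
\]
Fix $\varepsilon$ so small that $2c_2/\eta\le c_1$.

Collecting the bounds and applying \eqref{eq:Z} at time $s+1$, we obtain, for $s\ge1$,
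\[
(\partial_s-\nabla^2)\psi\ge c_1iu+c_1\big[(iu+J)-(iu+J)^+\big]-c_2\big[Z(s+1+\tau)-Z(s+1)\big].
\]
The function $\psi$ has bounded weak derivatives up to second order, so translation invariance gives $\E\nabla^2\psi=0$. Likewise, $\partial_s\E u=\E F_U$. Take expectations and integrate over $1\le s\le2$. This proves \eqref{eq:prop} with
\[
\Gamma_0=\varphi g,\qquad\Gamma_1=c_1(iu+J),\qquad\Gamma_2=c_2Z.
\]
These are contact functions because $\varepsilon>0$ is fixed. \qed

\section{From the equation to the lattice}\label{app:transfer}

For $0<\gamma\le1$, write $\langle X_t\rangle=\int_0^\infty e^{-\gamma t}\,\E X_t\,dt$. Let $P$ be the transition operator of simple random walk, and put
\[
q_t(z)=\PP(\xi_t(0)=I,\ \xi_t(z)=U),\qquad Q(z)=\langle q_t(z)\rangle,\qquad K=PQ(0)+x_U(0).
\]
Note that $PQ(0)=\langle q(t)\rangle$. On a torus, we extend functions periodically to $\Z^d$, and the term ``origin'' includes its periodic copies. An error is $o(K)$ if its ratio to $K$ tends to zero with $\delta$, uniformly in $\gamma$, in the admissible $\Lambda$, and in the initial distribution.

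\subsection{Contact at a distance}

For $z$ away from the origin, the forward equation gives
\[
\big|\dot q_t(z)-2\delta^{-1}(Pq_t-q_t)(z)\big|\le2M(Pq_t+q_t)(z).
\]
Integrate this against $e^{-\gamma t}$ and use $q_0\le x_U(0)$. For small $\delta$,
\begin{equation}\label{eq:harm}
-CQ-x_U(0)\le\delta^{-1}(PQ-Q)\le CQ\qquad\text{away from the origin}.
\end{equation}
At the origin, $Q=0$ and $PQ\le K$. In particular, $PQ\le2Q$ away from the origin. Following a shortest path gives
\begin{equation}\label{eq:crude}
Q(z)\le(2k)^{|z|_1}\,PQ(0).
\end{equation}
These facts hold for every $d\ge2$, and also with $T$ in place of $U$. In the rest of this appendix, $d\ge3$.

\begin{lemma}\label{lem:Q}
Write $\|z\|=\sqrt\delta\,|z|$. There are constants $\lambda$ and $C$ such that $Q(z)\le CKe^{\lambda\|z\|}$ for all $z$ and all small $\delta$.
\end{lemma}

\begin{proof}
Let $H_s$ be the semigroup of a random walk $X_s$ with jump rate $1/\delta$. Its expected number of visits to the origin before time $1$ is bounded, because $d\ge3$ and $L\ge\delta^{-1/2}$. Integrating \eqref{eq:harm} along the semigroup gives
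\begin{equation}\label{eq:H}
Q\le C(H_sQ+K)\quad(0\le s\le1),\qquad H_1Q\le C(Q+K).
\end{equation}

Since $Q$ is bounded, $e^{-\lambda\|z\|}Q(z)$ attains its maximum at some $z_0$. Then $Q(z_0+z)\le e^{\lambda\|z\|}Q(z_0)$. Take $s=\lambda^{-2}$ and $\delta\le\lambda^{-2}$. For the walk started at $0$ we have $\E e^{2\lambda\|X_s\|}\le C$, with $C$ independent of $\lambda$. Displacements with $\|X_s\|>1$ therefore contribute at most $Ce^{-\lambda}Q(z_0)$ to $H_sQ(z_0)$.

For $\|z-z_0\|\le1$ and $\|z_1-z_0\|\le2$, the local central limit theorem gives
\[
H_s(z_0,z)\le C\lambda^d\delta^{d/2}\le C\lambda^dH_1(z_1,z).
\]
Hence \eqref{eq:H} yields
\[
Q(z_0)\le Ce^{-\lambda}Q(z_0)+C\lambda^d\,[Q(z_1)+K].
\]
If $\|z_0\|\le2$, take $z_1=0$. Otherwise take $z_1$ with $\|z_1\|\le\|z_0\|-1$. In both cases $Q(z_1)\le e^{-\lambda}Q(z_0)$. For a large fixed $\lambda$, it follows that $Q(z_0)\le CK$.
\end{proof}

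\subsection{Approximation with relative error}

Scale the lattice by $\sqrt{k\delta}$, and tile $\mathbb R^d$ by the corresponding cubic cells. Shift the tiling by an independent uniform vector in one cell. Let $w^t$ solve \eqref{eq:pde} with initial value equal, on each cell, to the vertex of the simplex given by $\xi_t$ at that site. The distribution of $w^t$ is invariant under all spatial translations.

\begin{lemma}\label{lem:approx}
Let $f$ be a function of the strategies in $\D$ that vanishes unless both $I$ and $U$ occur there, and let $\bar f(\mathbf x)$ be its mean under $\nu_{\mathbf x}$. Let $\Gamma$ be a contact function. For each $s>0$,
\begin{align}
\langle f(\xi_{t+s})\rangle&=\langle\bar f(w^t(s,0))\rangle+o(K),\label{eq:A1}\\
\langle\Gamma(w^{t+1}(s,0))\rangle&=\langle\Gamma(w^t(s+1,0))\rangle+o(K).\label{eq:A2}
\end{align}
All four brackets are $O(K)$, uniformly for bounded $s$.
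\end{lemma}

\begin{proof}
The first three steps recall the duality of~\cite{dn,cdp} in the form that we need. The last step gives the relative error.

\emph{Lattice lineages.} Give each site $z$ arrows at rate $1/\delta-M$, at which it copies a uniform neighbor. Also give it marks at rate $2M$. A mark carries a uniform neighbor $y$ and a uniform number in $[0,1]$. The site copies $y$ if this number is at most $\frac12+h^\delta(z,y)/(2M)$. These events produce the required rates.

To find finitely many strategies at a later time, trace lineages back to time $t$. A lineage follows arrows, and lineages that meet merge. At a mark at $z$, a lineage is replaced by lineages at all sites of $z+\D$. Call the final positions \emph{leaves}. The desired strategies are computed from the values of $\xi_t$ at the leaves, and each equals the strategy of some leaf. The lineages are independent of $\xi_t$, and their distribution does not depend on $t$.

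\emph{The limiting tree.} Let particles perform Brownian motion with generator $\nabla^2$. At rate $2M$, a particle splits into one child for each block of an independent copy of $\Pi$ restricted to $\D$. The strategy of the parent is computed from those of its children by the mark rule, with $h$ in place of $h^\delta$. The leaves read $\xi_t$ in their cells. Conditioning on the first split shows that the output of a tree of depth $s$ rooted at $y$ has distribution $w^t(s,y)$.

\emph{Coupling.} Over a fixed time, the two systems can be coupled so that, with probability tending to one, they perform the same computation on the same final cells. We use two kinds of starting positions. Lineages started on $\D$ correspond to one Brownian particle at $0$ for each block of $\Pi$ in $\D$. Lineages started in the cells of the leaves of independent Brownian trees correspond to continuing those trees.

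To construct the coupling, modify the lattice system as follows. After each mark, and initially when starting on $\D$, let the new lineages merge with one another, without branching, for a time $\sqrt\delta$. Let lineages move independently in all other circumstances. The partition formed in each such period converges in distribution to that induced by $\Pi$. The number of marks is tight and $h^\delta\to h$, so the branching structure and the decision rules can be matched with probability tending to one. Given this structure, the rescaled starting points of the terminal branches converge by the central limit theorem. The terminal branches are independent walks of positive duration. The local central limit theorem therefore allows their final cells to be matched exactly, with probability tending to one.

The modified and true systems agree unless a mark falls in one of the short periods, or two lineages meet when they are not allowed to merge. The first event has probability $O(\sqrt\delta)$. For the second, unmerged siblings at the end of their period are at a distance tending to infinity in probability. So are lineages started from distinct Brownian leaves. Afterwards their difference is a random walk, up to a bounded displacement at each mark. By transience, they meet with probability tending to zero. On a torus, the additional probability is $O(L^{-d}/\delta)=o(1)$.

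\emph{The error.} For either system, let $\mathcal N=\sum e^{\lambda\|X-X'\|}$, where the sum runs over ordered pairs of leaves. The number of lineages is dominated by a pure birth process with bounded offspring and a rate independent of $\delta$. The rescaled displacements have uniformly bounded exponential moments. Thus $\E\mathcal N^2\le C$ over bounded times.

An output containing both $I$ and $U$ requires a leaf of each kind. Let $\mathcal B$ be the event that the coupling fails. Condition on the two systems, take a union bound over pairs of leaves, and integrate over $t$. By Lemma~\ref{lem:Q}, the contribution of $\mathcal B$ in either system is at most
\[
C\,\E\Big[\one_{\mathcal B}\sum Q(X'-X)\Big]\le CK\,\PP(\mathcal B)^{1/2}\,(\E\mathcal N^2)^{1/2}=o(K).
\]
This proves \eqref{eq:A1}. The same bound without $\one_{\mathcal B}$ gives the $O(K)$ estimates.

If $\Gamma$ is a monomial divisible by $iu$, then $\Gamma(w^{t+1}(s,0))$ is the probability that several independent trees of depth $s$ give prescribed outputs, including $I$ and $U$. Their leaves read $\xi_{t+1}$. Continuing them for one unit of time by lattice lineages gives the left side of \eqref{eq:A2}. Continuing them by Brownian trees gives the bracket on the right. The preceding bound applies again.

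For a general contact function, approximate $\Gamma/(iu)$ uniformly by polynomials. The $O(K)$ estimate for $iu$ controls the remainder.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contact} for $d\ge3$}

Let $\Phi^t$ be the functional of Proposition~\ref{prop:pde} evaluated on $w^t$. Put
\[
V(t)=x_U(t+1)+\E\Phi^t(1),\qquad K_2=\int_2^\infty e^{-\gamma t}q(t)\,dt.
\]
By dominated convergence, the estimates of Lemma~\ref{lem:approx} may be integrated over bounded ranges of $s$. Replacing $f_U^\delta$ by $f_U$ in \eqref{eq:drift} costs $O(\delta K)$. Therefore
\begin{align*}
\langle x_U(t+2)-x_U(t+1)\rangle&=\int_1^2\langle F_U(w^t(s,0))\rangle\,ds+o(K),\\
\langle\Phi^{t+1}(1)\rangle&=\langle\Phi^t(2)\rangle+o(K),\\
K_2\le\int_1^2\langle q(t+s)\rangle\,ds&\le\int_1^2\langle(iu)(w^t(s,0))\rangle\,ds+o(K).
\end{align*}
The last line uses the fact that, under $\nu_{\mathbf x}$, two given sites carry $I$ and $U$ with probability at most $iu$. Proposition~\ref{prop:pde} now gives
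\[
\langle V(t+1)-V(t)\rangle\ge c_1K_2-o(K).
\]

Since $\Phi\ge0$, the left side is at most $(e^\gamma-1)\langle V\rangle-\int_1^2x_U\,dt$. Also, $q\le x_U$ and $|\dot x_U|\le2Mx_U$, so $K\le K_2+C\int_1^2x_U\,dt$. For small $\delta$, the error can be absorbed:
\[
(e^\gamma-1)\langle V\rangle\ge(1-o(1))\int_1^2x_U\,dt+\frac{c_1}2K_2.
\]

The function $V$ is bounded, so letting $\gamma\to0$ shows that $q$ is integrable. By \eqref{eq:drift} and \eqref{eq:crude}, $\dot x_U$ is integrable as well, and $x_U(\infty)$ exists. Moreover, $\langle\Phi^t(1)\rangle\le CK$ stays bounded as $\gamma\to0$. Hence $(e^\gamma-1)\langle V\rangle\to x_U(\infty)$, and
\begin{equation}\label{eq:ratchet}
x_U(\infty)\ge(1-o(1))\int_1^2x_U\,dt+\frac{c_1}2\int_2^\infty q\,dt.
\end{equation}
The $o(1)$ term is uniform in the initial distribution. Finally, $x_U(0)+\int_0^2q\,dt\le C\int_1^2x_U\,dt$, which gives \eqref{eq:main}. \qed

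\section{The square lattice}\label{app:plane}

Let $d=2$ and $j\in\{T,U\}$. Define $q^j$, $Q$ and $K$ as before, with $j$ in place of $U$. We use two facts about planar simple random walk.

First, its potential kernel $A$ is symmetric and satisfies $A(0)=0$, $PA-A=\one_{\{0\}}$, and $c\le A(z)\le C\log(2+|z|)$ for $z\ne0$. Every nonnegative function that vanishes at $0$ and is harmonic elsewhere is a multiple of $A$~\cite{spitzer}. Second, three independent walks from fixed distinct sites avoid one another up to time $s$ with probability $O((\log s)^{-3})$~\cite{cmp}.

By \eqref{eq:harm} and \eqref{eq:crude}, every subsequential limit of $Q/K$ as $\delta\to0$ is nonnegative, vanishes at $0$, and is harmonic elsewhere. Hence, for each fixed $z$,
\begin{equation}\label{eq:kernel}
Q(z)=A(z)\,PQ(0)+o(K).
\end{equation}

Run rate-one coalescing walks for a time $s$ from $0$, its neighbors, and $y$. Let $E_s$ be the event that exactly two blocks remain, with $0$ and $y$ in different blocks. On $E_s$, let $X$ and $Y$ be their positions, and let $m$ count the neighbors of $0$ in the block of $y$. Put
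\begin{align*}
a_s&=\sum_y\mu(y)\,\E[\alpha(k-m)A(Y-X);E_s],\\
b_s&=\sum_y\mu(y)\,\E[\beta(m)A(Y-X);E_s].
\end{align*}
The value of $A$ at the difference of two coalescing walks is a martingale, so $a_s,b_s\le C$. The event $E_1\cap\{m\ge1\}$ has positive probability for some $y$ in the support of $\mu$. The same martingale then gives $a_s,b_s\ge c$ for $s\ge1$. Fix a sequence $s\to\infty$ along which they converge to $a_\infty,b_\infty>0$. These limits do not involve $R_T$ or $R_U$.

Now fix $s$, and evaluate \eqref{eq:mu} at time $t+\delta s$ by tracing lineages back to time $t$. Its summand vanishes unless both $I$ and $j$ occur among the leaves. A mark occurs with probability $O(\delta s)$, and by \eqref{eq:crude} marks contribute $o(K)$. Without marks, there are two ways to obtain a nonzero term.

On $E_s$, the blocks of $0$ and $y$ may carry $(j,I)$, which contributes $R_j\beta(m)$. They may also carry $(I,j)$, which contributes $-\alpha(k-m)(R_T\one\{j=T\}-1)$. Alternatively, at least three blocks remain. By \eqref{eq:kernel} and the Cauchy--Schwarz inequality, this case contributes at most
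\[
C\log s\,(\log s)^{-3/2}\,PQ(0)+o(K).
\]
The bound \eqref{eq:crude} justifies using \eqref{eq:kernel} inside the expectations. Altogether,
\begin{equation}\label{eq:planedrift}
\langle\dot x_j(t+\delta s)\rangle=\big[\kappa_j(s)+O((\log s)^{-1/2})\big]PQ(0)+o(K),
\end{equation}
where $\kappa_U(s)=R_Ub_s+a_s$ and $\kappa_T(s)=R_Tb_s-(R_T-1)a_s$.

Let $\kappa_j$ be the limit along our sequence. We always have $\kappa_U>0$. In the two-player game $a_s=b_s$, so $\kappa_T=b_\infty>0$. In the $N$-player game, $\kappa_T=0$ for at most one value of $R_T$. This is the value excluded in Theorem~\ref{thm:ext}.

Suppose $\kappa_j\ne0$. Choose $s$ large along the sequence, and then $\delta$ small. Integration by parts in \eqref{eq:planedrift} gives
\[
\big|\gamma\langle x_j(t+\delta s)\rangle-x_j(\delta s)-\kappa_jPQ(0)\big|\le\tfrac12|\kappa_j|\,PQ(0)+o(1)\,x_j(0).
\]
The first two terms are bounded, so letting $\gamma\to0$ shows that $q^j$ is integrable. Then $x_j$ converges, by \eqref{eq:drift} and \eqref{eq:crude}. If $\kappa_j>0$, we also obtain
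\begin{equation}\label{eq:planar}
x_j(\infty)\ge(1-o(1))\,x_j(0)+\frac{\kappa_j}2\int_0^\infty q^j(t)\,dt.
\end{equation}
For $j=U$, this proves Theorem~\ref{thm:contact} when $d=2$. \qed

\section{Extinction of investors}\label{app:ext}

We prove Theorem~\ref{thm:ext}. By ergodic decomposition and dominated convergence, we may assume that the initial distribution is ergodic. In parts (a) and (b), we then have $x_U(0)>0$, and so $x_U(\infty)>0$ by Theorem~\ref{thm:contact}. The distribution remains ergodic at each finite time, since the process is a translation-equivariant function of the initial state and independent Poisson events.

Fix $t_0$ and $j\in\{I,U\}$. Start a $\{0,1\}$-valued voter model $\eta$ at time $t_0$ from the indicator of strategy $j$. Drive it by the same arrows and marks as $\xi$, with $h^\delta$ replaced by zero. Neutral copying preserves the mean density of sites where $\eta_t$ and the indicator of $j$ disagree. An additional disagreement can arise only at a mark whose set $z+\D$ contains an investor, a $j$-player, and a player who is not $j$. Thus the density of disagreements is always at most
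\begin{equation}\label{eq:shadow}
\epsilon_j(t_0)=2M\int_{t_0}^\infty\PP(\D\text{ contains }I,\ j,\text{ and a strategy other than }j\text{ at time }t)\,dt.
\end{equation}

\emph{The case $d\ge3$.} Take $j=U$. By Theorem~\ref{thm:contact} and \eqref{eq:crude}, $\epsilon_U(t_0)\to0$. A voter model started from an ergodic distribution of density $p$ converges to its equilibrium of density $p$~\cite[Chapter~V]{liggett}. These equilibria depend continuously on $p$. Letting $t\to\infty$ and then $t_0\to\infty$ shows that the indicator of $U$ converges in distribution to the voter equilibrium of density $x_U(\infty)>0$. That equilibrium contains a $U$-player almost surely.

For every $R$,
\[
x_I(t)\le\PP(\text{no $U$-player within distance $R$ of $0$ at time $t$})+\sum_{|z|\le R}q_t(z).
\]
Each $q_t(z)$ is integrable in $t$ and has a bounded derivative, so it tends to zero. Letting $t\to\infty$ and then $R\to\infty$ proves (a). Part (b) follows as well.

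\emph{The case $d=2$.} By Appendix~\ref{app:plane}, both $q^T$ and $q^U$ are integrable, and $x_I(t)$ converges to a limit $p$. Under the hypothesis of either (a) or (c), inequality \eqref{eq:planar} gives $p<1$. Suppose that $p>0$.

Take $j=I$ in \eqref{eq:shadow}, and put $p_0=x_I(t_0)$. Since $\epsilon_I(t_0)\to0$, we can fix $t_0$ with $p_0(1-p_0)-2\epsilon_I(t_0)>0$. Let $z$ be uniform in $[-t,t]^2\cap\Z^2$. The difference of the voter lineages from $0$ and $z$ moves a distance of order $\sqrt t$. With probability tending to one it does not hit zero, and its endpoint is asymptotically uniform on the same square in total variation. The mean ergodic theorem gives
\[
\PP(\eta_t(0)=1,\ \eta_t(z)=0)\to p_0(1-p_0).
\]
Hence $\PP(\xi_t(0)=I,\ \xi_t(z)\ne I)$ stays bounded away from zero for large $t$. On this event, a fixed lattice path of length at most $2t$ from $0$ to $z$ contains an edge from an investor to a trustee. A union bound gives
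\[
\liminf_{t\to\infty}\,t\,[q^T(t)+q^U(t)]>0,
\]
which contradicts integrability. Thus $p=0$, proving (a) and (c). \qed

\end{document}
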